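# Exact risks and a glass phase for reference panel-based Bayesian estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian polygenic scores such as LDpred and SBayesR combine GWAS summary statistics with a linkage disequilibrium (LD) matrix computed from an external panel. Their posteriors are neither log-concave nor correctly specified, so the exact theory of the reference panel lasso and ridge does not cover them. This paper determines the limiting prediction risk of the posterior mean for sub-Gaussian priors whose support contains zero, at all proportional sample sizes. It assumes Gaussian genotypes, population LD made of a repeated block of any fixed size, fixed hyperparameters, and use of the full panel covariance. It also assumes that a scalar maximizer is unique, which holds for all but countably many quadratic tilts of the prior. The answer is a Parisi-type variational formula. Under an explicit covariance condition it reduces to two scalar equations. For bounded, correctly specified priors and large panels, retuning two constants then makes the posterior report its own prediction error correctly. In contrast, sparse point-normal priors can put the posterior in a glass phase, where the prediction error remains random as the number of variants tends to infinity.

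## 1 Introduction

Most polygenic scores are trained without access to individual records. The analyst receives the marginal statistics $X^\top y$ of a genome-wide association study (GWAS) with $n_x$ participants and $p$ variants. The missing matrix $X^\top X/n_x$ is replaced by $W^\top W/n_w$, computed from an independent panel of $n_w$ individuals.

Su, Sun, Yang and Zhao (2024) found the exact cost of this substitution for the lasso and ridge. In both cases two scalar equations determine a deterministic limiting error. Ridge was also analyzed by Zhao, Zheng and Zhu (2024), and sparse minimax rates were obtained by Li, Cai and Li (2022).

Many of the scores used in practice are instead posterior means under spike-and-slab priors (Vilhjálmsson et al., 2015; Lloyd-Jones et al., 2019). Exact analyses of Bayesian regression typically rely on a correct likelihood (Barbier et al., 2019) or on log-concavity (Barbier et al., 2025). The panel removes the first property and the spike removes the second. This leaves two questions.

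> *What is the exact risk of a Bayesian estimator built on a reference panel? Is its error still deterministic and governed by two scalar equations?*

This paper answers both for Gaussian genotypes with repeated LD blocks and sub-Gaussian priors (Conditions 1–4), under a generic uniqueness condition (Condition 5). The risk is given by a variational problem in which the scalar inflation factor of Su et al. becomes a function. The answer to the second question is no in general. Fix any ratio $n_w/p>1$. There are sparse traits and training sample sizes for which the error of the point-normal posterior mean has variance bounded away from zero.

**Table 1. Exact results for reference panel-based estimators.**

| Estimator and regime | Description of the risk | Source |
|---|---|---|
| Lasso and ridge | Two scalar equations | Su et al. (2024) |
| Posterior mean, Conditions 1–5 | Variational formula | Theorems 1 and 2 |
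| Posterior mean, covariance bound (4.3) | Two scalar equations, error concentrates | Theorem 3, Proposition 1 |
| Point-normal prior, regime of Section 4.3 | Nonconstant optimizer, error stays random | Theorem 4 |

As a spin system, the posterior is an anti-Hopfield model with general spins and an external field. Nokura (1998) studied the Ising version by replicas. Its energy is not a Gaussian process, so the Parisi formula for vector spins (Panchenko, 2018) does not apply.

The proof uses Guerra's (2003) interpolation, in the Poisson form of Franz and Leone (2003) and with a cascade field as in Mourrat (2021). It also uses the cavity scheme of Aizenman, Sims and Starr (2003) and Panchenko's ultrametricity theorem. The two bounds meet because the contribution of one panel member is strongly concave in the quantile function of the overlap (Lemma S.2). Convexity of a one-body functional plays a related role in Chen, Issa and Mourrat (2026). Other non-convex models are treated by Chen and Mourrat (2025) and in arXiv:2612.24240. To my knowledge, formulas for Ising perceptrons and orthogonally invariant Ising couplings were announced in OpenAI preprints in 2026, and I claim no priority for the free energy in such cases.

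**Paper overview.** Section 2 introduces the model and the estimators. Section 3 gives the exact risk, and Section 4 describes the two phases. Section 5 discusses limitations. The Appendix contains the proofs.

**Notation.** The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $z,z'$ denote independent standard Gaussian vectors. A *path* is a bounded, nonnegative, nondecreasing, left-continuous function on $(0,1]$. Integrals and $L^r$ norms of paths are over $(0,1]$. The quadratic Wasserstein distance is $W_2$.

## 2 Reference panel-based Bayesian estimators

### 2.1 The model

The training data satisfy $y=X\beta_0+\epsilon$.

**Condition 1.** As $p\to\infty$, $p/n_x\to\gamma_x\in(0,\infty)$ and $p/n_w\to\gamma\in(0,\infty)$.

**Condition 2.** The rows of $X$ and $W$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\epsilon\sim\mathcal N(0,\sigma^2I)$. Here $p=Nd$ and $\Sigma=I_N\otimes\Sigma_0$, for a fixed positive definite $d\times d$ matrix $\Sigma_0$.

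The matrix $\Sigma_0$ may itself be block diagonal, so any finite list of different LD blocks is allowed.

**Condition 3.** The vector $\beta_0$ is deterministic. The empirical law of the $N$ blocks of $\sqrt p\,\beta_0$ converges in $W_2$ to the law of a vector $\bar\theta$. With $\bar x=\Sigma_0^{1/2}\bar\theta$, the genetic variance $\rho=\mathbb E|\bar x|^2/d$ is positive.

The heritability is $h^2=\rho/(\rho+\sigma^2)$. Put $\tau^2=\gamma_x\rho/h^2$.

### 2.2 Estimators and risk measures

The analyst chooses a working prior $\pi$ for each block of $\theta=\sqrt p\,\beta$. It need not equal the law of $\bar\theta$.

**Condition 4.** The support of $\pi$ contains $0$ and at least one other point, and $\int e^{c|\theta|^2}\pi(d\theta)<\infty$ for some $c>0$.

For constants $\lambda_x,\lambda>0$, the reference panel posterior is

$$
\Pi(d\theta)=\frac1Z\exp\Big\{\lambda_x\frac{\sqrt p}{n_x}\theta^\top X^\top y-\frac{\lambda}{2n_w}|W\theta|^2\Big\}\,\pi^{\otimes N}(d\theta).
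\tag{2.1}
$$

The usual choice is $\lambda_x=\lambda=\tau^{-2}$. A product of point-normal laws gives the LDpred model. Finite normal mixtures with a spike give the SBayesR model. In both cases the hyperparameters are fixed and the LD matrix is not banded.

Let $\hat\beta$ be the mean of $\beta$ under $\Pi$. Its prediction error, and the error that the posterior reports, are

$$
\mathcal L=\|\hat\beta-\beta_0\|_\Sigma^2,\qquad \mathcal V=\int\|\beta-\hat\beta\|_\Sigma^2\,d\Pi .
$$

The risk is $\mathbb E\mathcal L$. The out-of-sample $R^2$, denoted $A^2$, is the squared correlation between $x_{\rm new}^\top\hat\beta$ and $y_{\rm new}$ given $\hat\beta$.

## 3 Posterior means with a general prior

### 3.1 The variational problem

Let $\nu$ be the image of $\pi$ under $\Sigma_0^{1/2}$, and set

$$
\psi_J(y)=\log\int e^{y\cdot x-J|x|^2/2}\,\nu(dx),\qquad \bar H=\lambda_x(\bar x+\tau z).
$$

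Suppose that a path $\omega$ takes the value $\omega_j$ on $(u_j,u_{j+1}]$, where $0=u_0<\dots<u_{k+1}=1$. Starting from $\Psi_k=\psi_{\mu+\omega_k}$, define

$$
\Psi_{j-1}(y)=\frac1{u_j}\log\mathbb E\,e^{u_j\Psi_j(y+\sqrt{\omega_j-\omega_{j-1}}\,z)},\qquad
\Psi_{\omega,\mu}(y)=\mathbb E\,\Psi_0(y+\sqrt{\omega_0}\,z).
\tag{3.1}
$$

This quantity is nonincreasing in $\omega$ (Lemma S.1). For a general path, define it as the supremum over step paths $\omega'\ge\omega$. Put

$$
\ell(\omega,\mu)=d^{-1}\,\mathbb E\,\Psi_{\omega,\mu}(\bar H)\in(-\infty,\infty].
$$

The panel enters as follows. For $Q\ge0$, a path $q\le Q$ and $t\in[0,Q]$, let

$$
\Lambda_q(t)=\frac{\lambda}{1+\gamma\lambda\{Q-\int\max(q(u),t)\,du\}},\qquad r_q(t)=\gamma\int_0^t\Lambda_q(s)^2\,ds .
$$

The denominator of $\Lambda_q$ replaces the scalar $1+b_*$ of Su et al. Set $\omega_q=r_q\circ q$ and $\mu_q=\lambda-r_q(Q)$. Finally, define

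$$
\mathcal P(Q,q,\mu)=\ell(\omega_q,\mu)+\frac12\Big(\mu Q+\int\omega_q\,q-\int_0^Q\Lambda_q\Big),
$$

$$
\Phi(Q)=\inf_{q\le Q,\ \mu\in\mathbb R}\mathcal P(Q,q,\mu),\qquad \mathcal F=\sup_{Q\ge0}\Phi(Q).
$$

Informally, $Q$ is the squared $\Sigma$-norm of a posterior draw, and $q$ is the quantile function of the inner product of two draws.

### 3.2 Asymptotic results

**Theorem 1.** *Under Conditions 1–4, $\mathcal F$ is finite, the supremum is attained, and $p^{-1}\log Z\to\mathcal F$ in probability.*

**Condition 5.** The maximizer $Q_*$ of $\Phi$ is unique.

This condition is generic. Replacing $\pi$ by $\pi^\varrho\propto e^{-\varrho\,\theta^\top\Sigma_0\theta/2}\pi$ replaces $\Phi(Q)$ by $\Phi(Q)-\varrho Q/2$, up to a constant. Two maximizers give a kink of the convex function $\varrho\mapsto\max_Q\{\Phi(Q)-\varrho Q/2\}$. Hence $\pi^\varrho$ satisfies Condition 5 for all but countably many $\varrho\ge0$. When $\Sigma=I$, the tilt simply adds $\varrho/\lambda$ to the diagonal of the panel LD matrix.

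**Theorem 2.** *Under Conditions 1–5 there is a path $q_*\le Q_*$ with $\mathcal P(Q_*,q_*,\mu_{q_*})=\mathcal F$. For any such path, put $\Psi_*=\Psi_{\omega_{q_*},\mu_{q_*}}$ and*

$$
m=\frac1d\,\mathbb E[\bar x\cdot\nabla\Psi_*(\bar H)],\qquad
\chi=\frac1{d\lambda_x\tau}\,\mathbb E[z\cdot\nabla\Psi_*(\bar H)].
$$

*Then*

$$
\mathbb E\mathcal L\to\rho-2m+Q_*-\chi,\qquad \mathbb E\mathcal V\to\chi .
$$

*Moreover, $\hat\beta^\top\Sigma\beta_0\to m$ and $\mathcal L+\mathcal V\to\rho-2m+Q_*$ in probability.*

If $m\ne0$, it follows that $A^2=h^2m^2/\{\rho(\mathcal L+2m-\rho)\}+o_P(1)$.

## 4 The two phases

### 4.1 The fixed point equations

For scalars $q,\chi\ge0$, let

$$
J=\frac{\lambda}{1+\gamma\lambda\chi},\qquad Y=\lambda_x\bar x+\sqrt{\lambda_x^2\tau^2+\gamma J^2q}\;z,\qquad \eta=\nabla\psi_J .
$$

The Bayesian counterpart of the equations of Su et al. is

$$
q=d^{-1}\mathbb E|\eta(Y)|^2,\qquad \chi=d^{-1}\mathbb E\operatorname{tr}\nabla\eta(Y).
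\tag{4.1}
$$

**Theorem 3.** *Assume Conditions 1–5, and let $q_*$ and $\chi$ be as in Theorem 2.*

*(a) If $q_*$ is a constant $q$, then $(q,\chi)$ solves (4.1), the risk tends to $d^{-1}\mathbb E|\eta(Y)-\bar x|^2$, and*

$$
\gamma J^2\,d^{-1}\,\mathbb E\|\nabla\eta(Y)\|_F^2\le1 .
\tag{4.2}
$$

*(b) If $q_*$ is not constant, then $\liminf_p\operatorname{Var}(\mathcal L)>0$.*

Case (b) is the *glass phase*. Inequality (4.2) is the de Almeida–Thouless condition of the model.

### 4.2 Large panels

**Proposition 1.** *Assume Conditions 1–4. Suppose that, for some $\lambda_+>\lambda(1+\sqrt\gamma)^2$,*

$$
\{\lambda_+-\lambda(1-\sqrt\gamma)_+^2\}\ \sup_y\|\nabla^2\psi_{\lambda_+}(y)\|<1 .
\tag{4.3}
$$

*Then Condition 5 holds, $\operatorname{Var}(\mathcal L)\to0$, and case (a) of Theorem 3 applies.*

For strongly log-concave priors, (4.3) holds at every panel size. For bounded priors, and for point-normal priors with $d=1$, it holds when $\gamma$ is small enough.

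The next result corrects the posterior for the finite panel. Define

$$
e(J)=d^{-1}\mathbb E\big|\bar x-\mathbb E[\bar x\mid J\bar x+\sqrt Jz]\big|^2 .
$$

Since $e$ is nonincreasing, the equation $1/J=\tau^2+\gamma\{\rho-e(J)\}$ has a unique solution $J_0$.

**Corollary 1.** *Assume Conditions 1–4, with $\pi$ bounded and equal to the law of $\bar\theta$. For all sufficiently small $\gamma$, the tuning*

$$
\lambda_x=J_0,\qquad 1/\lambda=1/J_0-\gamma e(J_0)
$$

*gives $\mathcal L\to e(J_0)$, $\mathcal V\to e(J_0)$ and $A^2\to A_*^2=h^2\{1-e(J_0)/\rho\}$ in probability.*

Here $1/J_0=(\rho/h^2)(\gamma_x+\gamma A_*^2)$. The corrected posterior therefore performs like a Gaussian summary statistic with known LD and sample size $n_{\rm eff}$, where

$$
\frac1{n_{\rm eff}}=\frac1{n_x}+\frac{A_*^2}{n_w}.
$$

### 4.3 A case study of the point-normal prior

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\rho,\sigma^2,c_0>0$. Assume Conditions 1–3 with $d=1$, $\Sigma=I$ and*

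$$
\bar\theta\sim\pi=(1-\pi_1)\delta_0+\pi_1\mathcal N(0,\rho/\pi_1),\qquad 1/\gamma_x=c_0\log(1/\pi_1).
$$

*Use $\lambda_x=\lambda=\tau^{-2}$ and the working prior $\pi^\varrho$. If the fixed sparsity $\pi_1$ is small enough, then $q_*$ is not constant and $\liminf_p\operatorname{Var}(\mathcal L)>0$ for every $\varrho\in[0,1]$ at which Condition 5 holds. In particular, this is so for all but countably many $\varrho\in[0,1]$.*

Apart from the ridge term, the prior here is correct. The panel comes from the right population and may exceed $p$ by any fixed factor. With the other parameters held fixed, Proposition 1 shows that a still larger panel restores concentration. The glass phase is therefore caused by the finite panel.

## 5 Discussion

For the lasso and ridge, a finite panel changes the value of a deterministic limit. For a sparse Bayesian estimator it can remove the deterministic limit altogether. Two analysts with independent data of the same size may then obtain different prediction errors, however many variants they study.

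Several cases are not covered: LD that is not block diagonal, banded panel matrices, heavy-tailed priors and estimated hyperparameters. The results concern the exact posterior mean, which a Markov chain may fail to compute. I have not proved that (4.2) is sufficient for a constant optimizer, nor that a constant optimizer forces concentration outside (4.3).

# Appendix

## S.1 Supporting lemmas

### S.1.1 The normalized model

Put $x=\Sigma^{1/2}\theta$, $x^*=\sqrt p\,\Sigma^{1/2}\beta_0$, $W=G\Sigma^{1/2}$, $n=n_w$, $\kappa=\gamma\lambda$ and $s_i(x)=(Gx)_i/\sqrt p$. For a field $H\in\mathbb R^p$ independent of $G$, let

$$
Z(B)=\int_B\exp\Big\{H\cdot x-\frac\kappa2\sum_{i\le n}s_i(x)^2\Big\}\nu^{\otimes N}(dx).
$$

Write $\langle\cdot\rangle$ for the average over independent draws $x^1,x^2,\dots$ from this Gibbs measure, and set

$$
R_{ll'}=\frac{x^l\cdot x^{l'}}p,\qquad T_{ll'}=\frac{\kappa^2}p\sum_{i\le n}s_i(x^l)s_i(x^{l'}).
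$$

The posterior (2.1) has this form, with $\kappa_p=\lambda p/n\to\kappa$ in place of $\kappa$. The distinction is suppressed. It changes the exponent by $o_P(p)$ uniformly on $\{R_{11}\le D\}$, and Lemma S.3 holds verbatim for $\kappa_p\to\kappa$.

Split $X\Sigma^{-1/2}$ along $x^*$ and its orthogonal complement. The second part is independent of the first and of $y$. The field of (2.1) is therefore

$$
H=a_px^*+c_p\tilde z,
\tag{S.1}
$$

where $\tilde z$ is a standard Gaussian vector projected orthogonally to $x^*$. It is independent of

$$
a_p=\frac{\lambda_x(X\beta_0)^\top y}{n_x\|\beta_0\|_\Sigma^2},\qquad c_p=\frac{\lambda_x\sqrt p\,|y|}{n_x},
$$

and $(a_p,c_p)\to(\lambda_x,\lambda_x\tau)$ in every $L^r$.

Call a sequence of fields *admissible* if its empirical block law converges in $W_2$ to the law of $\bar H$. The field (S.1) is admissible in probability. Section S.2 uses only that $\bar H$ has a second moment.

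Condition 4 and Jensen's inequality give

$$
Z(R_{11}>D)\le e^{C(p+|H|^2)-cDp},\qquad \log Z\ge-C(p+|H|^2+\|G\|^2).
\tag{S.2}
$$

For the field (S.1), all moments of $R_{11}$ under $\mathbb E\langle\cdot\rangle$ are thus bounded.

### S.1.2 Facts about cascades

Given a step path $\omega$, let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle probability cascade with parameters $u_1,\dots,u_k$. Two sampled leaves branch at level $\alpha\wedge\alpha'=j$ with probability $u_{j+1}-u_j$. Let $Y_\alpha$ be a Gaussian field with covariance $\omega_{\alpha\wedge\alpha'}I$. The following facts are standard (Panchenko, 2013, Chapters 2 and 4).

**(C1)** For Lipschitz $\psi$, $\mathbb E\log\sum_\alpha v_\alpha e^{\psi(y+Y_\alpha)}$ equals the recursion (3.1) started at $\psi$. The logarithm has variance at most $C_\omega(1+\operatorname{Lip}(\psi)^2)$. The identity extends to every $\psi$ for which the recursion is finite.

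**(C2)** Reweighting $v_\alpha$ by $e^{\psi(y+Y_\alpha)}$ preserves the averaged law of the array $(\alpha^l\wedge\alpha^{l'})$. Given this array, the fields along the sampled branches form a branching Markov chain. Its $j$th Gaussian step is tilted by $e^{u_j\Psi_j}$.

Call a weakly exchangeable, positive semidefinite array *regular* if it has a deterministic constant diagonal $Q$ and satisfies the Ghirlanda–Guerra identities

$$
k\,\mathbb E[fR_{1,k+1}^j]=\mathbb Ef\ \mathbb ER_{12}^j+\sum_{l=2}^k\mathbb E[fR_{1l}^j]
$$

for all $j,k\ge1$ and all continuous functions $f$ of $(R_{ll'})_{l,l'\le k}$.

**(C3)** A regular array has nonnegative entries. Its law is determined by $Q$ and the quantile function $q$ of $R_{12}$, and depends continuously on $q\in L^1$. For a step path $q$, its off-diagonal entries are distributed as $(q_{\alpha^l\wedge\alpha^{l'}})$.

These facts are combined through a *continuity principle*. Suppose that, given the Gibbs measure, $Y(x)$ is a centered Gaussian field of fixed dimension whose covariance array on replicas converges in law. Then the array extended by the values $Y(x^l)$ also converges. Consider the Gibbs average of a continuous, uniformly integrable function of finitely many entries. It is approximated in $L^1$, uniformly in $p$, by an empirical average over many replicas. Such averages therefore converge jointly in law, with a limit that is continuous in the law of the array. For regular arrays, (C3) allows the limit to be computed on step paths.

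### S.1.3 Four lemmas

**Lemma S.1.** *(a) The function $\Psi_{\omega,\mu}(y)$ is convex in $y$ and nonincreasing in $\omega$. If $\nu$ is supported on $\{|x|\le A\}$, then*

$$
|\Psi_{\omega,\mu}-\Psi_{\omega',\mu'}|\le\tfrac12A^2(\|\omega-\omega'\|_1+|\mu-\mu'|).
$$

*In general, $\Psi$ is the increasing limit of its versions with $\nu$ restricted to such balls.*

*(b) For $\varepsilon>0$, $\Psi_{\omega,\mu+\varepsilon}(y)\le\Psi_{\omega,\mu}(y_0)+|y-y_0|^2/(2\varepsilon)$. If $\mu+\int\omega>0$, then $\Psi_{\omega,\mu}$ is finite and grows at most quadratically.*

*Proof.* Each step of (3.1) preserves convexity. Take bounded $\nu$ and two step paths on a common partition. By (C1) and Gaussian integration by parts, the derivative along the segment from $\omega$ to $\omega'$ is

$$
-\tfrac12\,\mathbb E\big\langle(\omega'-\omega)_{\alpha^1\wedge\alpha^2}\;x^1\cdot x^2\big\rangle .
$$

By (C2), the conditional mean of $x^1\cdot x^2$ given the branching level is an expected squared norm. It therefore lies in $[0,A^2]$. Part (a) follows by approximation and monotone convergence.

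The first claim in (b) holds for $\psi$ by completing the square, and passes through the recursion. For the second, use $\psi_P(y)\le|y|^2/(2P)$. A step of variance $\Delta$ and exponent $u$ maps $|y|^2/(2P)$ to at most $(|y|^2+d\Delta)/\{2(P-u\Delta)\}$. The final precision is $\mu+\omega_k-\sum_ju_j(\omega_j-\omega_{j-1})=\mu+\int\omega$. ∎

Let $\zeta(t)$ be the length of $\{u:q(u)\le t\}$. From the definitions,

$$
\Lambda_q'=\zeta r_q',\qquad \Lambda_q(Q)=\lambda,\qquad \gamma\int_t^Q\zeta=\frac1{\Lambda_q(t)}-\frac1\lambda .
\tag{S.3}
$$

**Lemma S.2.** *For paths $q,q'\le Q$,*

$$
\mu_q+\int\omega_q=\Lambda_q(0),\qquad \mu_qQ+\int\omega_q\,q=r_q(Q)/\kappa,
\tag{S.4}
$$

$$
\int_0^Q\Lambda_{q'}\ \ge\ \int_0^Q\Lambda_q+\int\omega_q(q'-q)+\frac{\gamma\Lambda_q(0)^2}2\|q'-q\|_2^2 .
\tag{S.5}
$$

*Proof.* Drop the subscript $q$. By (S.3), $r(Q)-\int\omega=\int_0^Q\zeta r'=\lambda-\Lambda(0)$. Similarly,

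$$
Qr(Q)-\int\omega q=\int_0^Q\zeta\,(tr)'\,dt=\int_0^Qt\Lambda'\,dt+\int_0^Qr'(t)\int_t^Q\zeta\;dt=\lambda Q-\frac{r(Q)}\kappa .
$$

These identities give (S.4).

For fixed $t$, $\Lambda(t)$ is a convex function of $\int\max(q,t)$, with derivative $r'(t)$. Hence

$$
\int_0^Q(\Lambda_{q'}-\Lambda)\ge\int\{\varphi(q')-\varphi(q)\},\qquad \varphi(s)=\int_0^Qr'(t)\max(s,t)\,dt .
$$

Now $\varphi'=r$ and $\varphi''=\gamma\Lambda^2\ge\gamma\Lambda(0)^2$, which proves (S.5). ∎

**Lemma S.3 (adding panel members).** *Suppose that the overlap arrays of a sequence of random Gibbs measures converge to the regular array $(Q,q)$, and that $R_{11}$ has bounded moments. Add a fixed number $j$ of independent rows, and write $s=(s_1,\dots,s_j)$.*

*(a) $\mathbb E\log\langle e^{-\kappa|s|^2/2}\rangle\to-\frac{j\gamma}2\int_0^Q\Lambda_q$.*

*(b) The new Gibbs measures have the same limiting overlap array.*

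*(c) Suppose that $j=2$ and that the new system has $n\sim p/\gamma$ exchangeable rows. Then $T_{11}\to r_q(Q)$ and $T_{12}-r_q(R_{12})\to0$ in $L^2$ under its averaged Gibbs measure. Here $r_q$ is extended by constants outside $[0,Q]$.*

*Proof.* Jensen's inequality gives

$$
0\le-\log\langle e^{-\kappa|s|^2/2}\rangle\le\tfrac\kappa2\langle|s|^2\rangle .
\tag{S.6}
$$

The tilt is decreasing in $|s|$, so it decreases every Gibbs moment of $|s|$. These bounds give the uniform integrability needed for the continuity principle. It suffices to treat a step path $q$. The remaining variance $Q-q_k$ is then a last step with exponent $1$, independent for each replica.

By (S.3), the function

$$
f(t,s)=-\frac\gamma2\Lambda_q(t)s^2-\frac\gamma2\int_t^Q\Lambda_q
$$

solves $\partial_tf+\frac12(f_{ss}+\zeta f_s^2)=0$, with $f(Q,s)=-\kappa s^2/2$. By the Cole–Hopf transformation it solves the recursion for one row. The recursion is additive over rows. Thus (C1) gives (a), and (C2) gives (b).

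By Girsanov's theorem, the tilted chain of each row is sampled from

$$
dS_t=-\gamma\zeta\Lambda_qS_t\,dt+dB_t,\qquad S_0=0,
$$

independently across rows. Since $d(\Lambda_qS)=\Lambda_q\,dB$, we have $\kappa S_Q=\gamma\int_0^Q\Lambda_q\,dB$. Two copies that branch at $t$ satisfy $\kappa^2\mathbb E[S_Q^1S_Q^2]=\gamma r_q(t)$.

Put $V_i=\kappa^2s_i(x^l)s_i(x^{l'})-\gamma r_q(R_{ll'})$. For $l=l'$ and for $l\ne l'$, it follows that $\mathbb E\langle V_1V_2\rangle\to0$ in the new system. Also $\mathbb E\langle V_1^2\rangle$ is bounded. Exchangeability gives $\mathbb E\langle(n^{-1}\sum_iV_i)^2\rangle\to0$, which is (c). ∎

On $\{R_{11}\le D\}$, consider the perturbation

$$
g(x)=w_0p^{3/4}R_{11}+p^{3/8}\sum_{j\ge1}2^{-j}w_jg_j(x).
$$

The $g_j$ are independent centered Gaussian fields with covariances $(R_{12}/D)^j$. The parameters $w_j$ are independent and uniform on $[1,2]$, and $\mathbb E$ is taken with $w$ fixed. By Jensen's inequality, adding $g$ to the exponent changes $\log Z(B)$ by $O(p^{3/4})$ in $L^1$.

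**Lemma S.4.** *Suppose that the perturbed log partition function has variance $O(p)$, uniformly in $w\in[0,3]^\infty$. Then there are defects $\delta_p(w)\in[0,1]$, with $w$-average tending to zero, such that every limiting overlap array along a sequence with $\delta_p(w)\to0$ is regular.*

*Proof.* This is the argument of Panchenko (2013, Section 3.2). The log partition function $\phi$ is convex in each $w_j$, and $|\mathbb E\phi'|\le Cp^{3/4}$. Hence $\int_1^2\mathbb E\phi''\le Cp^{3/4}$. Comparison with difference quotients gives

$$
\int_1^2\mathbb E|\phi'-\mathbb E\phi'|\le C(p^{1/2}/\varepsilon+\varepsilon p^{3/4}).
$$

Take $\varepsilon=p^{-1/8}$. Then $R_{11}$ and $p^{-3/8}g_j$ concentrate about their means under $\mathbb E\langle\cdot\rangle$, on average over $w$. Gaussian integration by parts in $\mathbb E\langle fg_j(x^1)\rangle$ yields the Ghirlanda–Guerra identities with vanishing errors. Let $\delta_p$ be a summable weighted combination of these errors, over $j$ and monomials $f$, and of the fluctuation of $R_{11}$. ∎

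The variance hypothesis holds in every model below, by the Efron–Stein inequality and its Poisson version. Each row contributes $O(1)$, by (S.6). The perturbation contributes $O(p^{3/4})$, and a cascade contributes $O(p)$ by (C1). For bounded $\nu$, independent square-integrable field blocks contribute $O(p)$ in total.

## S.2 Proof of Theorem 1

By conditioning and passing to subsequences, it suffices to treat deterministic admissible fields. The arguments allow $\nu$ to be a subprobability measure.

### S.2.1 The upper bound

A *shell at $Q$* is a sequence of sets $\mathcal S\subset\{|R_{11}-Q|\le\varepsilon_p\}$ with $\varepsilon_p\to0$.

**Proposition S.1.** *For every shell at $Q$, all paths $q\le Q$ and $\omega$, and all $\mu\in\mathbb R$,*

$$
\limsup_p\frac1p\mathbb E\log Z(\mathcal S)\le\ell(\omega,\mu)+\frac12\Big(\mu Q+\int\omega q-\int_0^Q\Lambda_q\Big)+\frac{\|\omega-\omega_q\|_2^2}{4\gamma\Lambda_q(0)^2}.
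\tag{S.7}
$$

*In particular, the left side is at most $\Phi(Q)$.*

*Proof.* Assume that $\ell(\omega,\mu)<\infty$ and that $\mathcal S$ has positive mass. Approximating $\omega$ uniformly from above reduces the claim to step paths.

For $t\in[0,1]$, let $n_t$ be Poisson with mean $(1-t)p/\gamma$. Take $Y_\alpha\in\mathbb R^p$ and define

$$
\phi(t)=\frac1p\mathbb E\log\sum_\alpha v_\alpha\int_{\mathcal S}\exp\Big\{(H+\sqrt t\,Y_\alpha)\cdot x-\frac{t\omega(1)}2|x|^2-\frac\kappa2\sum_{i\le n_t}s_i^2+g\Big\}d\nu^{\otimes N}.
$$

By (S.6), $\phi(0)=p^{-1}\mathbb E\log Z(\mathcal S)+o(1)$. Poisson differentiation and Gaussian integration by parts give, with $s$ a fresh row,

$$
-\phi'(t)=\frac1\gamma\mathbb E\log\langle e^{-\kappa s^2/2}\rangle+\frac12\mathbb E\langle\omega_{\alpha^1\wedge\alpha^2}R_{12}\rangle .
$$

This derivative is uniformly bounded. Fix $t$, and take a sequence with vanishing defect along which the overlap array converges to $(Q,q')$.

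By Lemma S.3(a), the first term tends to $-\frac12\int_0^Q\Lambda_{q'}$. By (C2), $\omega_{\alpha^1\wedge\alpha^2}$ has quantile function $\omega$. The rearrangement inequality therefore bounds the upper limit of the second term by $\frac12\int\omega q'$. By (S.5) and completion of the square,

$$
\int\omega q'-\int_0^Q\Lambda_{q'}\le\int\omega q-\int_0^Q\Lambda_q+\frac{\|\omega-\omega_q\|_2^2}{2\gamma\Lambda_q(0)^2}.
$$

Average over $w$ and integrate in $t$. The averaged difference $\phi(0)-\phi(1)$ is at most half of the right side, plus $o(1)$.

At $t=1$, remove $g$ and insert the factor $e^{(\mu+\varepsilon)(pQ-|x|^2)/2}$, which is $e^{o(p)}$ on $\mathcal S$. Then enlarge $\mathcal S$ to $\mathbb R^p$. The recursion is additive over blocks, so

$$
\phi(1)\le\frac{(\mu+\varepsilon)Q}2+\frac1p\sum_{a\le N}\Psi_{\omega,\mu+\varepsilon}(H_a)+o(1).
$$

By Lemma S.1, the summand is convex with at most quadratic growth. The normalized sum tends to $\ell(\omega,\mu+\varepsilon)\le\ell(\omega,\mu)$. Let $\varepsilon\downarrow0$. ∎

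Partition $[0,D]$ into $O(p^{1/4})$ intervals of length at most $p^{-1/4}$. Each restricted log partition function has variance $O(p)$. All of them are therefore simultaneously within $o_P(p)$ of their means.

By (S.2), the region $R_{11}>D$ is negligible for large $D$. Choose the interval with the largest mean and pass to a subsequence. This produces $Q\in[0,D]$ such that

$$
p^{-1}\log Z\le\Phi(Q)+o_P(1).
\tag{S.8}
$$

### S.2.2 The lower bound for bounded priors

Let $\nu$ be supported on $\{|x|\le A\}$, and let $Q_+>0$ be the largest value of $|x|^2/d$ on its support.

**Step 1: continuity of $\Phi$.** The function $\inf_\mu\{\ell(\omega,\mu)+\mu Q/2\}$ is concave and upper semicontinuous in $Q$. It differs by a bounded amount from $-1/d$ times the Cramér rate function of $|x|^2/d$. It is therefore finite on $(0,Q_+)$, equal to $-\infty$ above $Q_+$, and continuous on $[0,Q_+]$ in the extended sense.

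By Lemma S.1, it is also Lipschitz in $\omega\in L^1$. Paths bounded by $1$ form a compact subset of $L^1$. Writing $q$ as $Q$ times such a path shows that $\Phi$ is continuous on $[0,Q_+]$. It suffices to prove the lower bound $\Phi(Q)$ for a fixed $Q\in(0,Q_+)$.

**Step 2: the penalized system.** Changing $H$ to $H'$ changes $\log Z$ by at most $A\sum_a|H_a-H_a'|$. Permuting the blocks preserves its mean. We may thus take the $H_a$ to be independent copies of $\bar H$.

For $L\ge0$, add $g(x)-Lp(R_{11}-Q)^2$ to the exponent. Let $F(N,n)$ be the expected log partition function, interpolated linearly in $n$. Put

$$
\Delta_N=d^{-1}\big[F\{N+1,(p+d)/\gamma\}-F(N,p/\gamma)\big].
$$

Call the system with $N$ blocks and $\lfloor p/\gamma\rfloor-2$ rows the *base system*.

*Claim.* The increments are bounded when $L$ is bounded. If, along a sequence, $L$ converges and the base overlap array converges to the regular array $(Q',q)$, then

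$$
\Delta_N\to\mathcal P\big(Q',q,\mu_q+4L(Q'-Q)\big)-L(Q'-Q)^2 .
\tag{S.9}
$$

**Step 3: proof of the claim.** Write $r=r_q$ and $b=Q'-Q$. First increase the number of rows by $d/\gamma$. By Lemma S.3(a), the contribution to $\Delta_N$ tends to $-\frac12\int_0^{Q'}\Lambda_q$.

Next add a block $y\in\mathbb R^d$, keeping $n=p/\gamma+O(1)$ rows. Let $G'$ be the new $n\times d$ part of $G$. The means and covariances of the old and new perturbations differ uniformly by $O(p^{-1/4})$. By Gaussian interpolation, the old one may be kept at cost $o(1)$.

The panel energy changes by exactly

$$
\frac{p}{p+d}\,\frac{d\,T_{11}}{2\kappa}+Y(x)\cdot y-\frac{\kappa|G'y|^2}{2(p+d)},\qquad Y(x)=-\frac{\kappa}{p+d}G'^\top Gx .
$$

The last term equals $-\lambda|y|^2/2$, up to an error whose supremum over $|y|\le A$ tends to zero in $L^1$. Given the old system, $Y$ is Gaussian with covariance $\{p/(p+d)\}^2T_{ll'}I_d$. The penalty changes by

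$$
-2L(R_{11}-Q)(|y|^2-dQ)+Ld(R_{11}-Q)^2+O(1/p).
$$

Since $R_{11}\to Q'$, this tends to $-2Lb(|y|^2-dQ')-Ldb^2$.

By Lemma S.3(b,c), the array $T$ converges to $r(R)$. This limit has diagonal $r(Q')$ and off-diagonal quantile function $\omega_q$. Moreover $T_{11}\le C\|G\|^2/p$. Jensen's inequality and the conditional exponential moments of $Y$ then bound the logarithm of the ratio of partition functions in $L^2$. This proves boundedness and justifies the continuity principle.

Apply (C1). Averaging the diagonal excess $r(Q')-\omega_q(1)$ inside the Gibbs bracket lowers the precision $\lambda+4Lb$ by that amount. The contribution of the new block to $\Delta_N$ therefore tends to

$$
\ell\big(\omega_q,\lambda-r(Q')+4Lb\big)+\frac{r(Q')}{2\kappa}+2LbQ'-Lb^2 .
$$

Add the contribution of the rows and use the second identity in (S.4). This gives (S.9).

**Step 4: removal of the penalty.** Fix $L_0>1$. Let $f_N(L)$ be the expected log partition function of the base system, divided by $p$. It is convex and decreasing, and

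$$
-f_N'(L)=\mathbb E\langle(R_{11}-Q)^2\rangle\ge b_N^2,\qquad b_N=\mathbb E\langle R_{11}\rangle-Q .
$$

The field and panel energies are bounded by $A\sum_a|H_a|+C\|G\|^2$. Cramér's lower bound thus gives $f_N(0)-f_N(L_0^2)\le C_Q$ for large $N$, where $C_Q$ does not depend on $L_0$.

Draw $\log L$ uniformly from $[\log L_0,2\log L_0]$. Then $b_N^2\le C_Q/L_0$ always, and the average of $Lb_N^2$ is at most $C_Q/\log L_0$. Lemma S.4 and (S.9) give

$$
\liminf_N\mathbb E_{L,w}\Delta_N\ \ge\ \inf_{b^2\le C_Q/L_0}\Phi(Q+b)-\frac{C_Q}{\log L_0}.
$$

Sum over $N$. The penalty only lowers $Z$. Removing $g$ and restoring $n_w$ rows costs $o(p)$. Letting $L_0\to\infty$ gives $\liminf p^{-1}\mathbb E\log Z\ge\Phi(Q)$. The variance bound converts this into a bound in probability.

### S.2.3 Unbounded priors

Use a superscript $A$ for the restriction of $\nu$ to $\{|x|\le A\}$. Since $Z\ge Z^A$, it suffices to show that $\Phi^A(Q)\uparrow\Phi(Q)$.

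At $Q=0$, both sides equal $d^{-1}\log\nu(\{0\})$. For $Q>0$ and large $A$, we have $0<Q<Q_+^A$. The sublevel sets of $\mathcal P^A(Q,\cdot,\cdot)$ are then compact. They decrease with $A$, and $\mathcal P^A\uparrow\mathcal P$. Hence the infima converge.

Together with (S.8), this proves convergence and attainment. Finiteness follows from (S.2). ∎

## S.3 Proof of Theorem 2

**Step 1: the norm of a draw.** For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one,

$$
p^{-1}\log Z(|R_{11}-Q_*|\ge\varepsilon)\le\mathcal F-\delta .
\tag{S.10}
$$

Otherwise the argument for (S.8) would produce admissible fields and a shell at some $Q\ne Q_*$ with $\Phi(Q)\ge\mathcal F$. This contradicts Condition 5. The bound holds both for (S.1) and for independent field blocks.

Thus $R_{11}\to Q_*$ under $\mathbb E\langle\cdot\rangle$. A slowly shrinking shell at $Q_*$ carries almost all the Gibbs mass. Consequently,

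$$
\text{the right side of (S.7) at }Q=Q_*\text{ is always at least }\mathcal F .
\tag{S.11}
$$

**Step 2: existence of $q_*$.** Take the truncated prior and $L=0$. The increments $\Delta_N$ are bounded, and their averages over $N$ and $w$ tend to $\mathcal F^A$. The average defect tends to zero. So there is a sequence with vanishing defect and $\limsup\Delta_N\le\mathcal F^A$.

By (S.9), its limiting array $(Q^A,q^A)$ satisfies

$$
\mathcal P^A(Q^A,q^A,\mu_{q^A})\le\mathcal F^A .
$$

Along this sequence, every neighborhood of $Q^A$ carries almost all the Gibbs mass. Its free energy remains at least $\mathcal F^A-o_P(1)$ when the perturbation and the truncation are removed. Since $\mathcal F^A\to\mathcal F$, (S.10) forces $Q^A\to Q_*$.

Let $q_*$ be an $L^1$ limit point of $q^A$. For each fixed $A_0$, continuity of $\mathcal P^{A_0}$ and the inequality $\mathcal P^{A_0}\le\mathcal P^A$ give $\mathcal P^{A_0}(Q_*,q_*,\mu_{q_*})\le\mathcal F$. Let $A_0\to\infty$. The reverse inequality holds because $\Phi(Q_*)=\mathcal F$.

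**Step 3: three concentrated quantities.** Now let $q_*$ be any path as in the theorem. By (S.4) and Lemma S.1, $\Psi_*$ is finite and convex, with at most quadratic growth. Since $\bar H$ has a density, the map $(a,c)\mapsto\mathbb E\Psi_*(a\bar x+cz)$ is differentiable at $(\lambda_x,\lambda_x\tau)$.

Put $M=x\cdot x^*/p$ and $M'=x\cdot\tilde z/p$. Apply (S.7) to the field $H+tx^*$, keeping $(q_*,\omega_{q_*},\mu_{q_*})$ fixed. On the shell of Step 1, for either sign of $t$,

$$
p^{-1}\log\langle 1_{\mathcal S}\,e^{tpM}\rangle\le tm+o(t)+o_P(1).
$$

Chernoff's bound gives $M\to m$. The field $H+t\tilde z$ gives $M'\to\lambda_x\tau\chi$ in the same way.

Next vary $\lambda$, keeping the field and the same triple fixed. The last term of (S.7) is of second order. Since $\partial_\lambda\Lambda=\Lambda^2/\lambda^2$, the bound has derivative $-r_{q_*}(Q_*)/(2\gamma\lambda^2)$. The exponent divided by $p$ has derivative $-T_{11}/(2\gamma\lambda^2)$. Hence

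$$
T_{11}\to r_{q_*}(Q_*).
\tag{S.12}
$$

By (S.2), these limits hold in every $L^r$ under $\mathbb E\langle\cdot\rangle$.

**Step 4: the overlap.** Let $f$ be a polynomial in the overlaps of $k$ replicas. Gaussian integration by parts in $\tilde z$ gives

$$
\mathbb E\langle fM'(x^1)\rangle=\mathbb E\,c_p\Big\langle f\Big(\sum_{l\le k}R^\perp_{1l}-kR^\perp_{1,k+1}\Big)\Big\rangle ,
$$

where $R^\perp_{ll'}=R_{ll'}-M(x^l)M(x^{l'})/\|\beta_0\|_\Sigma^2$. The terms containing $M$ cancel in the limit. With $\bar q=Q_*-\chi$, it follows that

$$
k\,\mathbb E\langle fR_{1,k+1}\rangle=\bar q\,\mathbb E\langle f\rangle+\sum_{l=2}^k\mathbb E\langle fR_{1l}\rangle+o(1).
\tag{S.13}
$$

Taking $f=1$ and $k=1$ gives $\mathbb E\langle R_{12}\rangle\to\bar q$. In particular, $0\le\bar q\le Q_*$. The theorem now follows from

$$
\mathcal L=\langle R_{12}\rangle-2\langle M\rangle+\|\beta_0\|_\Sigma^2,\qquad \mathcal V=\langle R_{11}\rangle-\langle R_{12}\rangle .\qquad∎
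$$

## S.4 Proofs for Section 4

Let $v_p=\mathbb E\langle(R_{12}-\bar q)^2\rangle$. Use (S.13) first with $(f,k)=(R_{12},2)$ and then with $(R_{23},3)$. This gives

$$
\mathbb E\langle R_{12}R_{13}\rangle=\bar q^2+\tfrac12v_p+o(1),\qquad \mathbb E\langle R_{12}R_{34}\rangle=\bar q^2+\tfrac13v_p+o(1).
$$

The posterior covariance of $x$ satisfies $p^{-2}\|\operatorname{Cov}(x)\|_F^2=\langle R_{12}^2-2R_{12}R_{13}+R_{12}R_{34}\rangle$. Under Conditions 1–5, therefore,

$$
\operatorname{Var}(\mathcal L)=\tfrac13v_p+o(1)=p^{-2}\,\mathbb E\|\operatorname{Cov}(x)\|_F^2+o(1).
\tag{S.14}
$$

### S.4.1 Proof of Theorem 3

Apply (S.11) with $q=q_*$, $\omega=\omega_{q_*}+\varepsilon$ and $\mu=\mu_{q_*}-\varepsilon$. By (3.1),

$$
\ell(\omega,\mu)\le d^{-1}\mathbb E\Psi_*(\bar H+\sqrt\varepsilon z')=\ell(\omega_{q_*},\mu_{q_*})+\varepsilon\chi/2+o(\varepsilon).
$$

Letting $\varepsilon\downarrow0$ gives

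$$
\int q_*\ge Q_*-\chi=\bar q .
\tag{S.15}
$$

**Part (b).** Suppose that $\operatorname{Var}(\mathcal L)\to0$ along a subsequence. By (S.14), the overlap array converges to the regular array with constant path $\bar q$.

For a nonnegative function $f$ of two replicas, (S.6) and Jensen's inequality in the last row give

$$
\mathbb E\langle f\rangle_n\ge\mathbb E\big\langle f\,e^{-\kappa(R_{11}+R_{22})/2}\big\rangle_{n-1}.
$$

By tightness of $R_{11}$, the systems with $n-1$ and $n-2$ rows have the same limiting array. Lemma S.3(c) gives $T_{11}\to r_{\bar q}(Q_*)$. Comparing with (S.12),

$$
\int_0^{Q_*}\Lambda_{q_*}^2=\int_0^{Q_*}\Lambda_{\bar q}^2 .
$$

On the other hand, Jensen's inequality and (S.15) give $\int\max(q_*,t)\ge\max(\bar q,t)$. Thus $\Lambda_{q_*}\ge\Lambda_{\bar q}$, and equality must hold for every $t$. At $t=\bar q$ this gives $q_*\le\bar q$. At $t=0$ it gives $\int q_*=\bar q$. So $q_*$ is constant, which proves (b).

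**Part (a).** Let $q_*\equiv q$. If $q>0$, negative $\varepsilon$ is also allowed in the derivation of (S.15), so $q=\bar q$. If $q=0$, the same conclusion follows from $\bar q\ge0$.

Hence $\Lambda_q(0)=J$, $\omega_q=\gamma J^2q$ and $\mu_q+\omega_q=J$. It follows that

$$
\Psi_*(y)=\mathbb E\,\psi_J(y+J\sqrt{\gamma q}\,z').
$$

Gaussian integration by parts gives the second equation in (4.1). Stationarity of $\mathcal P$ in $\mu$ gives

$$
Q_*=d^{-1}\mathbb E\{|\eta(Y)|^2+\operatorname{tr}\nabla\eta(Y)\},
$$

which yields the first. The risk formula follows from Theorem 2.

The proof of (4.2) follows the idea of Toninelli (2002). Apply (S.11) with $\mu=\mu_q$ and $\omega=\omega_q+t\,1_{(1-\varepsilon,1]}$. Put

$$
U_t=\exp\{\psi_{J+t}(Y+\sqrt t\,z')-\psi_J(Y)\},
$$

which has mean one in $z'$. The result is

$$
0\le\frac{\mathbb E\log\mathbb E_{z'}U_t^{1-\varepsilon}}{d(1-\varepsilon)}+\frac{\varepsilon tq}2+\frac{\varepsilon t^2}{4\gamma J^2}.
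$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Fatou's lemma gives

$$
d^{-1}\mathbb E[U_t\log U_t]\le\frac{tq}2+\frac{t^2}{4\gamma J^2}.
\tag{S.16}
$$

Given $Y$, draw $x$ from the measure proportional to $e^{Y\cdot x-J|x|^2/2}\nu(dx)$, and observe the process $sx+B_s$. Its likelihood ratio against Brownian motion at time $t$ is $U_t$. Its posterior mean is a martingale started at $\eta(Y)$. The diffusion coefficient is the posterior covariance $C_s$, with $C_0=\nabla\eta(Y)$. Girsanov's theorem gives

$$
\mathbb E[U_t\log U_t]=\frac t2\mathbb E|\eta(Y)|^2+\frac12\int_0^t(t-s)\,\mathbb E\|C_s\|_F^2\,ds .
$$

Insert this in (S.16). The linear terms cancel by (4.1). Divide by $t^2$ and apply Fatou's lemma as $t\downarrow0$. This proves (4.2). ∎

### S.4.2 Proof of Proposition 1

The proof uses the decomposition of Bauerschmidt and Bodineau (2019). Let $K$ be the supremum in (4.3). Tilt the prior by a small $\varrho$ of either sign, and put

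$$
B=(\lambda_+-\varrho)I-\lambda G^\top G/n .
$$

The standard bounds on extreme Gaussian singular values give $B\succ0$ and $B^{-1}\succeq(K+c)I$, for some $c>0$. This holds with probability tending to one, uniformly in small $\varrho$.

Given a posterior draw $x$, let $\xi\sim\mathcal N(Bx,B)$. Given $\xi$, the blocks of $x$ are independent, with log partition functions $\psi_{\lambda_+}(H_a+\xi_a)$. The density of $\xi$ is proportional to

$$
\exp\Big\{-\tfrac12\xi^\top B^{-1}\xi+\sum_a\psi_{\lambda_+}(H_a+\xi_a)\Big\}.
$$

This density is $c$-strongly log-concave. The Poincaré inequality and the law of total variance give $\|\operatorname{Cov}(x)\|\le K+K^2/c$.

Given $\xi$, each block is sub-Gaussian about its mean with variance proxy $K$. Hence

$$
\operatorname{Var}(|x_a|^2\mid\xi)\le C(1+\mathbb E[|x_a|^2\mid\xi]).
$$

The squared gradient of $\mathbb E[|x_a|^2\mid\xi]$ is at most $K$ times this variance, by the Cauchy–Schwarz inequality. The Poincaré inequality therefore bounds the posterior variance of $|x|^2$ by $C(p+\langle|x|^2\rangle)$.

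By (S.2), $p^{-1}\log Z$ has a bounded second derivative in $\varrho$ near zero, with probability tending to one. Its limit is differentiable at zero, which implies Condition 5. Finally, the covariance bound, (S.2) and (S.14) give $\operatorname{Var}(\mathcal L)\to0$. Case (b) of Theorem 3 is thus excluded. ∎

### S.4.3 Proof of Corollary 1

As $\gamma\to0$, both tuning constants tend to $\tau^{-2}$. So (4.3) holds for small $\gamma$.

The right sides of (4.1) depend on $(q,\chi)$ through $J$ and the noise variance of $Y$. Both have derivatives of order $\gamma$ in $(q,\chi)$. For a bounded prior, the right sides are bounded and Lipschitz in these two quantities. Thus (4.1) is a contraction for small $\gamma$, and has a unique solution.

At $(q,\chi)=(\rho-e(J_0),e(J_0))$, we have $J=J_0$ and $Y=J_0\bar x+\sqrt{J_0}z$. Then $\eta(Y)=\mathbb E[\bar x\mid Y]$. This pair therefore solves (4.1), and $m=q>0$. Theorems 2 and 3 and Proposition 1 give the stated limits. ∎

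### S.4.4 Proof of Theorem 4

By Theorem 3, it suffices to show that (4.1) and (4.2) are incompatible. Suppose that both hold. The constants below do not depend on small $\pi_1$ or on $\varrho\in[0,1]$. Note that $\lambda\asymp\log(1/\pi_1)$.

Jensen's inequality and (4.2) give $\gamma J\chi\le\sqrt\gamma$. Since $J=\lambda(1-\gamma J\chi)$,

$$
(1-\sqrt\gamma)\lambda\le J\le\lambda .
$$

Put $v=\rho/\pi_1$, $P=J+\varrho+1/v$ and $\Theta=\log\{(1-\pi_1)\sqrt{vP}/\pi_1\}$. Direct integration gives

$$
\eta(y)=\frac{w(y)\,y}P,\qquad \eta'(y)=\frac wP+w(1-w)\frac{y^2}{P^2},\qquad w(y)=\frac1{1+e^{\Theta-y^2/(2P)}} .
$$

Both $P$ and $\Theta$ are of order $\lambda$. So is the threshold $y_0=\sqrt{2P\Theta}$.

Let $s^2=\lambda+\gamma J^2q$. The variable $Y$ is $\mathcal N(0,s^2)$ with probability $1-\pi_1$, and $\mathcal N(0,\lambda^2v+s^2)$ otherwise.

Since $|\eta(y)|\le|y|/P$, (4.1) gives

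$$
(1-\gamma)q\le(\lambda^2\rho+\lambda)/P^2\le C .
$$

Also $|\eta(y)|\ge|y|/(2P)$ for $|y|\ge y_0$, and $\lambda\sqrt v/y_0\to\infty$. The second mixture component alone therefore gives $q\ge\pi_1\lambda^2v/(8P^2)\ge c$. Hence $s\asymp\lambda$.

It follows that $\mathbb P(|Y-y_0|\le1)\ge c/\lambda$. On this event $|Y^2/(2P)-\Theta|\le C$, so $\eta'(Y)\ge c$. Consequently,

$$
\gamma J^2\,\mathbb E\,\eta'(Y)^2\ge c\lambda .
$$

For small $\pi_1$ the right side exceeds one, contradicting (4.2). ∎
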